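\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\tp}{^{\intercal}}
\DeclareMathOperator{\Leb}{Leb}
\DeclareMathOperator*{\avg}{avg}

\begin{document}

\title{A Short Proof of Finite Sample Identification\\ for Analytic Nonlinear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits a theorem of Musavi, Guo, Dullerud, and Li: a stable, linearly
parameterized system with real-analytic features can be identified from one trajectory
driven by i.i.d.\ inputs. We give short, self-contained proofs of both parts of their
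result, the small-ball condition and the least-squares error bound. The small-ball
condition follows by choosing a point in the support of the noise and taking a finite
subcover. The error bound follows by averaging two scalar exponential inequalities over
small balls. The proofs need no moment comparison, decomposition of measures,
$\varepsilon$-net, or general regression theorem. They also give better constants and
allow any continuous stabilizing policy.
\end{abstract}

\begin{IEEEkeywords}
System identification, real-analytic features, small-ball condition, least squares.
\end{IEEEkeywords}

\section{Introduction}

Finite sample guarantees for system identification are well developed for linear
dynamics \cite{simchowitz}. A natural next class is that of linearly parameterized
nonlinear (LPN) systems,
\[
  x_{t+1}=\Theta_*\phi(x_t,u_t)+w_t ,
\]
in which the feature map $\phi$ is given and the matrix $\Theta_*$ is to be learned.
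Random inputs are enough to identify bilinear systems \cite{sattar}, but they can fail
for piecewise-affine ones \cite{mania}.

Musavi, Guo, Dullerud, and Li \cite{musavi26,musavi24} proved that random inputs succeed
when the features are real-analytic and the noises are semi-continuous. Their result
consists of a block-martingale small-ball (BMSB) condition \cite[Theorem~1]{musavi26}
and an $O(1/\sqrt T)$ error bound for the least-squares estimator (LSE)
\cite[Theorem~2]{musavi26}. The underlying reason is simple: a nonzero analytic function
cannot vanish on a set of positive volume. This suggests a question:
\textit{Q: how directly does the error bound follow from that one fact?}

\smallskip
\noindent\textbf{Contributions.} We answer with a complete and elementary proof.
\begin{itemize}
\item We prove the BMSB condition by working with the \emph{support} of the noise. The
proof in \cite{musavi26} uses the Lebesgue decomposition to treat the joint noise law,
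dominated convergence to bound a second moment uniformly, a fourth-moment bound, and the
Paley--Zygmund inequality. None of these is needed here.
\item We prove the LSE bound directly, by two applications of a lemma that combines
Markov's and Jensen's inequalities. In \cite{musavi26} this part is delegated to the
general regression theorem \cite[Theorem~2.4]{simchowitz}, whose proof uses covering
nets.
\item The shorter argument proves more. In terms of the small-ball probability $p_\phi$,
the factor $90/p_\phi$ in the error becomes $20/\sqrt{p_\phi}$, and the factor
$10/p_\phi^2$ in the required horizon becomes $6/p_\phi$. Feedback policies need not be
analytic, and some purely discrete noises are allowed.
\end{itemize}

\smallskip
\noindent\textbf{Related Work.} The closest works are \cite{musavi26} and its conference
version \cite{musavi24}, both based on the Paley--Zygmund inequality. We keep three of
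their ideas: conditioning on the previous step, using the zero set of an analytic
function, and obtaining uniformity from compactness. The zero-set fact is classical
\cite{mityagin}, and we include its standard proof by Fubini's theorem. A related
qualitative result, for data spread over a set with nonempty interior, is
\cite[Proposition~11]{palombo}.

Treating excitation and noise separately in the analysis of LSE goes back to \cite{lai}.
Our averaging lemma is the PAC-Bayesian inequality \cite{mcallester,catoni} in the
special case of uniform distributions. That inequality was used to bound the smallest
eigenvalue of a Gram matrix in \cite{oliveira,mourtada}, and for trajectory data in
\cite{tu}. Averaging a bilinear form over a product distribution appears in
\cite{giulini,zhivotovskiy}. Ziemann \cite{ziemann} recovered the self-normalized bound
of \cite{abbasi} from the same inequality, and used uniform distributions on ellipsoids
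to obtain a Bernstein version. The averaging method is therefore not new. Our
simplification is that, for bounded features, balls of one deterministic radius in
feature space handle both excitation and noise. A singular-vector identity then finishes
the proof, with no determinants or matrix square roots.

\smallskip
\noindent\textbf{Outline.} Section~\ref{sec:prob} fixes the setting,
Section~\ref{sec:results} states the results, and Section~\ref{sec:proofs} proves the two
theorems. Section~\ref{sec:disc} records what the proofs require of the assumptions. The
Appendix treats feedback policies.

\smallskip
\noindent\textbf{Notations.} We write $\|\cdot\|_2$ for the Euclidean norm of a vector
and the operator norm of a matrix, $B(c,r)$ for the closed Euclidean ball with center $c$
and radius $r$, and $\Leb$ for Lebesgue measure. The average of $G$ over a set $E$ is
$\avg_E G=\Leb(E)^{-1}\int_E G$. The support of a random vector is the set of points all
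of whose neighborhoods have positive probability. It is closed and has probability one.
Inequalities between random variables are understood almost surely.

\section{Problem Formulation and Preliminaries}\label{sec:prob}

We work in the setting of \cite{musavi26}. The system is
\begin{equation}\label{eq:sys}
  x_{t+1}=\Theta_*\phi(x_t,u_t)+w_t,\qquad x_0=0,
\end{equation}
with $x_t,w_t\in\R^{n_x}$, $u_t\in\R^{n_u}$, $\Theta_*\in\R^{n_x\times n_\phi}$, and
$\Theta_*\phi(0,0)=0$. The features are linearly independent, meaning that
$v\tp\phi\not\equiv0$ for every $v\ne0$. With $y_t=\phi(x_t,u_t)$, the LSE is
\begin{equation}\label{eq:lse}
  \hat\Theta_T\in\arg\min_{\Theta}\sum_{t=0}^{T-1}\|x_{t+1}-\Theta y_t\|_2^2 .
\end{equation}
Unless stated otherwise, the input is pure exploration noise, $u_t=\eta_t$. We let
$\F_t$ be the $\sigma$-algebra generated by $w_0,\dots,w_{t-1}$, $x_0,\dots,x_t$, and
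$\eta_0,\dots,\eta_t$, so that $y_t$ is $\F_t$-measurable.

\subsection*{Conditions and Assumptions}

The three assumptions of \cite{musavi26} concern the features, the noises, and stability.

\begin{assumption}[Features]\label{ass:analytic}
Each component of $\phi$ is real-analytic on $\R^{n_x+n_u}$, that is, equal to a
convergent power series near every point.
\end{assumption}

\begin{definition}[Semi-Continuity]
A distribution on $\R^n$ is semi-continuous if every Borel set of probability one has
positive Lebesgue measure.
\end{definition}

\begin{assumption}[Noises]\label{ass:noise}
The sequences $\{w_t\}$ and $\{\eta_t\}$ are i.i.d.\ and independent of each other. Their
distributions are
\begin{enumerate}
\item[(i)] centered and sub-Gaussian with positive definite covariances, where the proxy
$\kappa_w>0$ of $w_t$ satisfies $\Eb e^{b\tp w_t}\le e^{\kappa_w^2\|b\|_2^2/2}$ for all
$b\in\R^{n_x}$;
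\item[(ii)] bounded, with $\|w_t\|_\infty\le w_{\max}$ and
$\|\eta_t\|_\infty\le\eta_{\max}$;
\item[(iii)] semi-continuous.
\end{enumerate}
\end{assumption}

\begin{assumption}[Stability]\label{ass:liss}
The system is locally input-to-state stable with respect to $d_t=(\eta_t,w_t)$, with
input radius $\rho_d\ge\max(\eta_{\max},w_{\max})$. That is, for some $\rho_x>0$ and
comparison functions $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$,
\[
  \|x_t\|_2\le\beta(\|x_0\|_2,t)+\gamma\big(\textstyle\sup_j\|d_j\|_\infty\big)
  \quad\text{for all }t\ge0
\]
whenever $\|x_0\|_2\le\rho_x$ and $\sup_j\|d_j\|_\infty\le\rho_d$.
\end{assumption}

Since $\beta(0,t)=0$ and $\gamma$ is increasing, we have $\|x_t\|_2\le\gamma(\rho_d)$.
The inputs are bounded and $\phi$ is continuous, so there is a constant
$\phi_{\max}<\infty$ with
\begin{equation}\label{eq:bounded}
  \|y_t\|_2\le\phi_{\max}\quad\text{for all }t\ge0 .
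\end{equation}
This is our only use of stability.

\section{Theoretical Results}\label{sec:results}

\subsection{Block-Martingale Small-Ball Condition}

We need the condition of \cite{simchowitz} only for blocks of length one.

\begin{definition}[BMSB]
For $s>0$ and $p\in(0,1)$, the adapted process $\{y_t\}$ satisfies the
$(1,s^2I_{n_\phi},p)$-BMSB condition if
\begin{equation}\label{eq:bmsb}
  \Pb\big(|v\tp y_{t+1}|\ge s\mid\F_t\big)\ge p
  \quad\text{for all $t\ge0$ and all unit vectors $v$.}
\end{equation}
\end{definition}

\begin{theorem}[BMSB]\label{thm:bmsb}
Let Assumptions~\ref{ass:analytic}--\ref{ass:liss} hold with $u_t=\eta_t$. Then $\{y_t\}$
satisfies the $(1,s_\phi^2I_{n_\phi},p_\phi)$-BMSB condition for some $s_\phi>0$ and
$p_\phi\in(0,1)$.
\end{theorem}

This is \cite[Theorem~1]{musavi26}, and we prove it in Section~\ref{sec:pf1}. As in that
paper, the constants do not depend on the horizon and are not explicit.

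\subsection{Convergence Rate of Least Squares Estimation}

\begin{theorem}[Convergence Rate of LSE]\label{thm:lse}
Let Assumptions~\ref{ass:analytic}--\ref{ass:liss} hold with $u_t=\eta_t$. Take any
$\phi_{\max}$ satisfying \eqref{eq:bounded} and any $s_\phi,p_\phi$ for which the
conclusion of Theorem~\ref{thm:bmsb} holds. For $\delta\in(0,1/2)$, put
\[
  L=\log\frac1\delta+n_\phi\log\frac{10\phi_{\max}}{s_\phi\sqrt{p_\phi}} .
\]
If $T\ge6L/p_\phi$, then with probability at least $1-2\delta$ the LSE is unique and
\begin{equation}\label{eq:rate}
  \|\hat\Theta_T-\Theta_*\|_2\le
  \frac{20\kappa_w}{\sqrt{p_\phi}}\sqrt{\frac{n_x+L}{Ts_\phi^2}} .
\end{equation}
\end{theorem}

We prove this in Section~\ref{sec:pf2}, and make two comments here.

Firstly, Theorem~\ref{thm:lse} contains \cite[Theorem~2]{musavi26}. That theorem asserts
\eqref{eq:bounded} and, for $\delta\in(0,1/3)$ and
\[
  T\ge\frac{10}{p_\phi^2}\Big(\log\frac1\delta
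  +2n_\phi\log\frac{10\phi_{\max}}{p_\phi s_\phi}\Big),
\]
that with probability at least $1-3\delta$,
\[
  \|\hat\Theta_T-\Theta_*\|_2\le\frac{90\kappa_w}{p_\phi}
  \sqrt{\frac{n_x+\log(1/\delta)
  +n_\phi\log\big(10\phi_{\max}^2/(p_\phi s_\phi^2)\big)}{Ts_\phi^2}} .
\]
Conditions \eqref{eq:bounded} and \eqref{eq:bmsb} force $s_\phi\le\phi_{\max}$. Since
also $p_\phi<1$, our horizon and our error bound are no larger than these, term by term.

Secondly, the set-membership bounds in \cite{musavi26} are obtained by inserting
\eqref{eq:bounded} and Theorem~\ref{thm:bmsb} into a result of \cite{li}. That deduction
is unaffected, and we do not revisit it.

\subsection{Randomly Perturbed Control Policies}

The same proofs apply under feedback.

\begin{corollary}[Continuous Policies]\label{cor:policy}
Let $u_t=\pi(x_t)+\eta_t$ with $\pi:\R^{n_x}\to\R^{n_u}$ continuous. Suppose that
Assumptions~\ref{ass:analytic} and \ref{ass:noise} hold and that the closed-loop system
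satisfies Assumption~\ref{ass:liss}. Then \eqref{eq:bounded} and the conclusions of
Theorems~\ref{thm:bmsb} and \ref{thm:lse} hold, with $\phi_{\max},s_\phi,p_\phi$
depending on $\pi$.
\end{corollary}

The proof is in the Appendix. In \cite[Corollary~1]{musavi26} the policy must be
real-analytic, which excludes, for example, saturated linear feedback.

\section{Main Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:bmsb}}\label{sec:pf1}

The idea is that a continuous function which is nonzero at one point of the support stays
away from zero with positive probability. The following classical lemma supplies such a
point.

\begin{lemma}[Zero Sets]\label{lem:zero}
If $f$ is real-analytic on $\R^n$ and $f\not\equiv0$, then $f\ne0$ Lebesgue-almost
everywhere.
\end{lemma}

\begin{IEEEproof}
For $n=1$ the zeros are isolated, hence countable. For $n>1$, choose
$(z_0,r_0)\in\R^{n-1}\times\R$ with $f(z_0,r_0)\ne0$. By induction, $f(z,r_0)\neq0$ for
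almost every $z$. For each such $z$, the case $n=1$ gives $f(z,r)\ne0$ for almost every
$r$. Fubini's theorem finishes the proof.
\end{IEEEproof}

\smallskip
\noindent\textbf{Step 1: One Point of the Support.}
Let $S_w$ and $S_\eta$ be the supports of $w_t$ and $\eta_t$. Each has probability one,
and hence positive Lebesgue measure by semi-continuity. By independence,
$\xi_t=(w_t,\eta_{t+1})$ has support $S=S_w\times S_\eta$, and so $\Leb(S)>0$.

Define a compact set and a continuous function by
\[
  K=\{(v,c):\|v\|_2=1,\ \|c\|_2\le\|\Theta_*\|_2\,\phi_{\max}\},
  \qquad h(k,\xi)=v\tp\phi(c+w,\eta),
\]
where $k=(v,c)$ and $\xi=(w,\eta)$. For $k\in K$, the function $h(k,\cdot)$ is a
translate of the nonzero analytic function $v\tp\phi$. By Lemma~\ref{lem:zero},
\begin{equation}\label{eq:point}
  \text{for every $k\in K$ there is $\zeta_k\in S$ with $h(k,\zeta_k)\ne0$.}
\end{equation}

\noindent\textbf{Step 2: A Finite Subcover.}
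By continuity, there are $s_k>0$ and open sets $U_k\ni k$ and $N_k\ni\zeta_k$ with
$|h|\ge s_k$ on $U_k\times N_k$. Since $\zeta_k$ lies in the support,
$p_k=\Pb(\xi_0\in N_k)>0$. Finitely many of the sets $U_k$ cover $K$. Let $s_\phi$ be the
least of the corresponding $s_k$, and let $p_\phi$ be the least of $1/2$ and the
corresponding $p_k$. Then
\[
  \Pb\big(|h(k,\xi_0)|\ge s_\phi\big)\ge p_\phi\quad\text{for every }k\in K .
\]
Finally, for a unit vector $v$ we have $v\tp y_{t+1}=h\big((v,\Theta_*y_t),\xi_t\big)$.
The point $(v,\Theta_*y_t)$ is $\F_t$-measurable and lies in $K$ by \eqref{eq:bounded},
while $\xi_t$ is independent of $\F_t$ and distributed as $\xi_0$. The last display
therefore gives \eqref{eq:bmsb} with $s=s_\phi$ and $p=p_\phi$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:lse}}\label{sec:pf2}

The direction of largest error depends on the data, so we need estimates that hold in all
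directions at once. The next lemma provides them.

\begin{lemma}[Averaging]\label{lem:avg}
Let $D\subset\R^n$ be compact with $\Leb(D)>0$, and let $G$ be a random continuous
function on $D$ with $\Eb e^{G(z)}\le1$ for every $z\in D$. With probability at least
$1-\delta$, all Borel sets $E\subseteq D$ of positive measure satisfy
\[
  \avg_E G\le\log\frac{\Leb(D)}{\delta\Leb(E)} .
\]
\end{lemma}

\begin{IEEEproof}
By Fubini's theorem and Markov's inequality, $\int_De^G\le\Leb(D)/\delta$ with probability
at least $1-\delta$. On this event, Jensen's inequality gives
$\exp(\avg_EG)\le\avg_Ee^G\le\Leb(D)/(\delta\Leb(E))$ for every $E$.
\end{IEEEproof}

\smallskip
\noindent\textbf{Step 1: Preparation.}
Write $s,p,\kappa$ for $s_\phi,p_\phi,\kappa_w$, and set
\[
  V=\sum_{t=0}^{T-1}y_ty_t\tp,\qquad M=\sum_{t=0}^{T-1}w_ty_t\tp,\qquad
  r=\frac{s\sqrt p}{5\phi_{\max}},\qquad
  \mu=r^2T\phi_{\max}^2=\frac{ps^2T}{25}.
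\]
Since $s\le\phi_{\max}$, we have $r\le1/5$ and $L\ge1$, and hence $T\ge6$. For every unit
vector $v$, the ball $B(v,r)$ lies in the shell
$A=\{\theta\in\R^{n_\phi}:1/2\le\|\theta\|_2\le2\}$, and
\begin{equation}\label{eq:ball}
  \log\frac{\Leb(A)}{\delta\Leb(B(v,r))}\le L,
  \qquad
  \avg_{\theta\in B(v,r)}\theta\tp V\theta\le v\tp Vv+\mu .
\end{equation}
The first bound holds because the volume ratio is at most $(2/r)^{n_\phi}$. For the
second, expand around $v$. The linear term averages to zero, and the quadratic term is at
most $r^2\|V\|_2\le\mu$.

\smallskip
\noindent\textbf{Step 2: Excitation.}
Fix $\theta\in A$. By \eqref{eq:bmsb}, $|\theta\tp y_{t+1}|\ge s/2$ with conditional
probability at least $p$, so
\[
  \Eb\big[e^{-4(\theta\tp y_{t+1})^2/s^2}\mid\F_t\big]\le1-(1-e^{-1})p\le e^{-3p/5}.
\]
Apply this for $t=T-2,\dots,0$, and bound the factor containing $y_0$ by one. As
$T\ge6$, we get
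\[
  \Eb e^{-4\theta\tp V\theta/s^2}\le e^{-3p(T-1)/5}\le e^{-pT/2}.
\]
Thus Lemma~\ref{lem:avg} applies to $G(\theta)=pT/2-4\theta\tp V\theta/s^2$ on $D=A$.
Take $E=B(v,r)$ and use \eqref{eq:ball}. With probability at least $1-\delta$, every unit
vector $v$ satisfies
\[
  \frac{pT}2-\frac4{s^2}\,(v\tp Vv+\mu)\le L\le\frac{pT}6 .
\]
This gives $v\tp Vv+\mu\ge ps^2T/12\ge2\mu$, and therefore
\begin{equation}\label{eq:excite}
  v\tp Vv\ge\mu .
\end{equation}

\noindent\textbf{Step 3: Noise.}
Let $\lambda=\frac1{2\kappa}\sqrt{(n_x+L)/\mu}$, and fix $\theta\in A$ and
$b\in B(0,2)\subset\R^{n_x}$. Since $y_t$ is $\F_t$-measurable and $w_t$ is sub-Gaussian
and independent of $\F_t$,
\[
  \Eb\Big[\exp\Big(\lambda(b\tp w_t)(\theta\tp y_t)
  -2\kappa^2\lambda^2(\theta\tp y_t)^2\Big)\Bigm|\F_t\Big]\le1 .
\]
Applying this for $t=T-1,\dots,0$ shows that $\Eb e^{G(b,\theta)}\le1$, where now
\[
  G(b,\theta)=\lambda\,b\tp M\theta-2\kappa^2\lambda^2\,\theta\tp V\theta .
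\]
Use Lemma~\ref{lem:avg} with $D=B(0,2)\times A$ and $E=B(a,1)\times B(v,r)$, for unit
vectors $a$ and $v$. The bilinear form $b\tp M\theta$ averages to $a\tp Mv$ over $E$, and
the volume ratio gains a factor $2^{n_x}\le e^{n_x}$. By \eqref{eq:ball}, with
probability at least $1-\delta$, all unit vectors $a,v$ satisfy
\begin{equation}\label{eq:noise}
  \lambda\,a\tp Mv\le2\kappa^2\lambda^2(v\tp Vv+\mu)+n_x+L .
\end{equation}

\noindent\textbf{Step 4: Conclusion.}
With probability at least $1-2\delta$, both \eqref{eq:excite} and \eqref{eq:noise} hold
for all unit vectors. Then $V$ is positive definite, so the minimizer in \eqref{eq:lse}
is unique. The normal equations say that $\Delta=\hat\Theta_T-\Theta_*$ satisfies
$\Delta V=M$. Choose leading unit singular vectors $a,v$ of $\Delta$, so that
$a\tp\Delta=\|\Delta\|_2\,v\tp$. Then
\[
  a\tp Mv=\|\Delta\|_2\;v\tp Vv .
\]
Dividing \eqref{eq:noise} by $\lambda\,v\tp Vv$ and using \eqref{eq:excite}, we obtain
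\[
  \|\Delta\|_2\le4\kappa^2\lambda+\frac{n_x+L}{\lambda\mu}
  =4\kappa\sqrt{\frac{n_x+L}{\mu}}
  =20\kappa\sqrt{\frac{n_x+L}{ps^2T}},
\]
which is \eqref{eq:rate}. \hfill$\blacksquare$

\section{More Discussions on Assumptions}\label{sec:disc}

Beyond the continuity of $\phi$, analyticity and semi-continuity were used only to obtain
\eqref{eq:point}.

\subsection{The Real-Analytic Condition}

Both theorems remain true for any continuous features that satisfy \eqref{eq:point}.
Smoothness alone does not imply this property. The smooth counterexample of
\cite{musavi26} has a feature that vanishes for $x\le4$, while $S_w=[-1,1]$. Thus
\eqref{eq:point} fails when $c=0$ and $v$ selects that feature.

\subsection{The Semi-Continuous Condition}

Assumption~\ref{ass:noise}(iii) can be replaced by $\Leb(S_w)>0$ and $\Leb(S_\eta)>0$,
with no change to the proofs. This requirement is strictly weaker. For example, a
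symmetric discrete distribution whose atoms are the rational points of $[-1,1]$ is not
semi-continuous, but its support is the whole interval. By contrast, the discrete
counterexamples of \cite{musavi26} pair a sine feature with a noise coordinate supported
on two zeros of the sine, so \eqref{eq:point} again fails at $c=0$.

\section{Conclusion}

This paper gave elementary proofs of the BMSB condition and the LSE error bound of
\cite{musavi26}, with smaller constants and weaker hypotheses on the noises and the
policy. The first proof rests on a finite subcover, and the second on averaging over
balls. Because the subcover is not quantitative, we do not obtain explicit values of
$s_\phi$ and $p_\phi$, a question raised in \cite{musavi26}.

\section*{Appendix}

\subsection*{Proof of Corollary~\ref{cor:policy}}

Closed-loop stability bounds $x_t$, and the continuity of $\pi$ and $\phi$ then gives
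\eqref{eq:bounded}. In Section~\ref{sec:pf1}, replace $h$ by the continuous function
\[
  h(k,\xi)=v\tp\phi\big(c+w,\ \pi(c+w)+\eta\big),
\]
so that $v\tp y_{t+1}=h((v,\Theta_*y_t),\xi_t)$ still holds.

To verify \eqref{eq:point}, fix $(v,c)\in K$ and let $g=v\tp\phi$. Since $g\not\equiv0$,
there is $\bar u$ with $g(\cdot,\bar u)\not\equiv0$. As $\Leb(S_w)>0$,
Lemma~\ref{lem:zero} gives $w\in S_w$ with $g(c+w,\bar u)\ne0$. Hence $g(c+w,\cdot)$ is a
nonzero analytic function. As $\Leb(S_\eta)>0$, the same lemma gives $\eta\in S_\eta$
with $g(c+w,\pi(c+w)+\eta)\ne0$.

This proves \eqref{eq:point}. Step~2 of Section~\ref{sec:pf1} and all of
Section~\ref{sec:pf2} now apply without change. \hfill$\blacksquare$

\end{document}
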